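# Zonal Function Networks with a Common Threshold: An Arithmetic Criterion for Optimal $L^2$ Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $q\ge2$ and $k\ge0$ be integers. We study networks $\sum_{j=1}^N c_j(x\cdot y_j-\cos\theta)_+^k$ on the sphere $\mathbb S^q$. We determine the angles $\theta\in(0,\pi)$ for which they approximate the $L^2$ Sobolev class of smoothness $0<s\le k+(q+1)/2$, in $L^2$, with the order $N^{-s/q}$ of spherical harmonics. For even $q$, this happens exactly when $\theta/\pi$ is rational with reduced denominator not congruent to $2$ modulo $4$. For ReLU networks on $\mathbb S^3$ it never happens. When the criterion fails, a power of $N$ is lost for infinitely many $N$, even if the centers and coefficients depend on the target function without restriction. For every $\theta$, we also find the exact order of approximation guaranteed by the mesh norm of the centers.

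## 1 Introduction

A field on the sphere is often modelled by rotating one bump to many sites and fitting the amplitudes. Among the simplest bumps are the indicator function of a cap of radius $\theta$ and its smoother relatives,
$$\phi(x\cdot y)=(x\cdot y-\cos\theta)_+^k,\qquad k=0,1,\dots.\tag{1.1}$$
A linear combination of these is a zonal function (ZF) network. It is also a Heaviside or ReLU$^k$ neural network whose neurons share one threshold.

Mhaskar, Narcowich and Ward [13] compared ZF networks with spherical harmonics, which approximate a Sobolev class of smoothness $s$ with order $N^{-s/q}$ using $N$ parameters. Their estimate has in its denominator the smallest normalized Legendre coefficient of $\phi$ up to a given degree. The optimal order has since been obtained for coefficients that decay like a power [10, 12] and for classes of analytic activation functions [8]. The threshold $0$, which imposes a parity condition on the target, is studied in [1, 9, 11]. In these works the relevant coefficients have regular lower bounds.

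The coefficients of (1.1) oscillate, and usually come very close to zero. We ask whether these small denominators limit the networks themselves or only the estimate. On the circle, a suitable placement of the centers can defeat them (Example 5.3). In higher dimensions one might hope to do the same with clustered centers and large coefficients adapted to the target.

We prove that this is impossible for $q\ge2$. For $L^2$ approximation with $0<s\le k+(q+1)/2$, there are only two cases. If $\theta$ lies in a certain set of rational multiples of $\pi$, all well distributed centers give the optimal order. Otherwise, even with free centers, the worst case error is at least $N^{-s/(q+\gamma)}$ for infinitely many $N$, where $\gamma=\gamma(q,k)>0$. We do not determine the best $\gamma$.

The coefficients themselves have been studied before. Their vanishing underlies Ungar's theorem [20], and Rubin [18] investigated the small denominators; see also [7]. The angles at which none occur were identified in work on cap discrepancy by Bilyk, Mastrianni and Steinerberger [2]; see also [4]. Given that information, the positive half of our result follows standard lines. Our main contribution is the converse. Parameter counting cannot prove it, since the difficult targets lie in a space of dimension much smaller than $N$. We use Maurey's sampling method [17] for rational angles. For irrational angles we combine a fourth cumulant identity with conditioning on a Gaussian observation, a device taken from [5, 6].

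Section 2 collects facts about zonal functions. In Section 3, we count functions with small support whose spectrum is concentrated where the coefficients are small. The approximation theorems are proved in Section 4, and Section 5 contains examples.

## 2 Zonal functions on the sphere

### 2.1 Spherical harmonics

We fix integers $q\ge2$, $k\ge0$ and an angle $\theta\in(0,\pi)$, and put
$$\nu=\frac{q-1}2,\qquad \sigma=\nu+k+1,\qquad \Lambda_\ell=\ell+\nu .$$
Functions on $\mathbb S^q$ are real valued. Surface measure $dx$ has total mass one, $|E|$ is the measure of $E$, and $\|\cdot\|$ is the $L^2$ norm. Positive constants $c,c_1,\dots$ may depend on fixed parameters such as $q,k,\theta,s$, and may change between occurrences. We write $a\sim b$ if $ca\le b\le c_1a$.

Let $\mathbf H_\ell$ be the space of spherical harmonics of degree $\ell$, and let $\Pi_L=\bigoplus_{\ell\le L}\mathbf H_\ell$. The dimension $d_\ell\sim\Lambda_\ell^{q-1}$ of $\mathbf H_\ell$ is a polynomial in $\ell$. For a function or measure $f$, let $f_\ell$ and $S_Lf$ be its projections onto $\mathbf H_\ell$ and $\Pi_L$. We set $\Lambda^sf=\sum\Lambda_\ell^sf_\ell$.

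Write $R^\alpha_m=C_m^{(\alpha)}/C_m^{(\alpha)}(1)$ for the normalized Gegenbauer polynomials, and $P_\ell=R_\ell^\nu$. The projection onto $\mathbf H_\ell$ has kernel $d_\ell P_\ell(x\cdot y)$. An operator with kernel $g(x\cdot y)$ acts on $\mathbf H_\ell$ by the multiplier
$$\int g(x\cdot y)P_\ell(x\cdot y)\,dy=c\int_0^\pi g(\cos t)P_\ell(\cos t)\sin^{q-1}t\,dt .$$
We shall use the following classical bound and Laplace's formula [19]:
$$|P_\ell(\cos t)|\le c(\Lambda_\ell\sin t)^{-\nu},\tag{2.1}$$
$$P_\ell(\cos t)=c\int_{-1}^1(\cos t+iy\sin t)^\ell(1-y^2)^{\nu-1}dy.\tag{2.2}$$

### 2.2 The coefficients of a truncated power

Let $\Phi$ be the operator with kernel (1.1), and let $\lambda_\ell$ be its multipliers. A network with $N$ neurons is then $\Phi\tau$, where $\tau$ is a signed measure supported on at most $N$ points.

The derivative of $(1-t^2)^{\alpha+1/2}R_{m-1}^{\alpha+1}(t)$ is $-(2\alpha+1)(1-t^2)^{\alpha-1/2}R_m^\alpha(t)$. Repeated integration by parts therefore gives $\lambda_\ell>0$ for $\ell\le k$, and
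$$\lambda_\ell=c(\sin\theta)^{2\sigma-1}R^\sigma_{\ell-k-1}(\cos\theta),\qquad \ell>k.\tag{2.3}$$
By Darboux's formula [19, Theorem 8.21.8],
$$\lambda_\ell=c_{q,k}(\sin\theta)^{\sigma-1}\Lambda_\ell^{-\sigma}\mu_\ell,\qquad \mu_\ell=\cos(\Lambda_\ell\theta-\sigma\pi/2)+O(\Lambda_\ell^{-1}).\tag{2.4}$$
Let $\Theta$ be the operator with multipliers $\mu_\ell$. We call $\theta$ *nonresonant* if $\inf_\ell|\mu_\ell|>0$, and *resonant* otherwise. The arithmetic condition in the next proposition is that of [2] and [4, Corollary 3.6].

**Proposition 2.1.** *If $\theta/\pi$ is irrational, then $\theta$ is resonant. Let $\theta=\pi a/b$ in lowest terms.*

(a) *For even $q$, the angle $\theta$ is nonresonant if and only if $b\not\equiv2\pmod4$.*

(b) *For odd $q$, it is nonresonant if and only if $\sigma$ is even, $b$ is odd, and $C_m^{(\sigma)}(\cos\theta)\ne0$ for all $m$.*

**Proof.** In the irrational case, the angles in (2.4) are dense modulo $\pi$. In the rational case the cosine is periodic in $\ell$. With $m=\ell-k-1$, it vanishes when $ma+\sigma a-(\sigma-1)b/2\in b\mathbb Z$. This is solvable exactly when $\sigma a-(\sigma-1)b/2$ is an integer, which gives the stated conditions on $\sigma$ and $b$.

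It remains to show that (2.3) does not vanish when $q$ is even and $b\ne2$. With $y=2\cos\theta$,
$$C_m^{(\sigma)}(\cos\theta)=\frac{(\sigma)_my^m}{m!}\sum_{0\le j\le m/2}\frac{(-1)^j\,m!}{j!\,(m-2j)!}\,\frac{y^{-2j}}{(\sigma+m-j)_j}.$$
Extend the $2$-adic valuation $\operatorname{ord}$ to the algebraic numbers. We have $y=e^{-i\theta}(1-\zeta)$ with a root of unity $\zeta\ne\pm1$, so $\operatorname{ord}y\le1/2$. The integer $m!/(j!(m-2j)!)$ is divisible by $2^j$. Also $\operatorname{ord}(\sigma+m-j)_j=-j$, because $2\sigma$ is odd. Thus every term with $j\ge1$ has positive valuation, while the term with $j=0$ is $1$. The sum is not zero. □

### 2.3 Inequalities

The mesh norm of a finite set $X$ is $\delta_X=\max_x\operatorname{dist}(x,X)$. We use the Marcinkiewicz–Zygmund inequalities [14] in the following form. If $X$ is $h$-separated and $P\in\Pi_m$, then
$$\sum_{x\in X}P(x)^2\le c(m+1/h)^q\|P\|^2.\tag{2.5}$$
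If also $\delta_X\le2h$ and $m\le\alpha_q/h$, for a suitable $\alpha_q>0$, then
$$\|P\|^2\le ch^q\sum_{x\in X}P(x)^2.\tag{2.6}$$

The next two lemmas use $q\ge2$ in an essential way. Write $P_\ell P_j=\sum_ic(\ell,j,i)P_i$. These coefficients are nonnegative and have sum one.

**Lemma 2.1.** *If $0\le\omega_i\le1$, $\sum\omega_i\le S$ and $S\ge1$, then for $\ell,j\ge1$,*
$$\sum_ic(\ell,j,i)\,\omega_i\le c\sqrt{S/\min(\ell,j)} .$$

**Proof.** Let $j\le\ell$. Put $a_r=(\nu)_r/r!\sim(r+1)^{\nu-1}$ and $b_r=(2\nu)_r/r!\sim(r+1)^{2\nu-1}$. By Dougall's formula [15, (18.18.22)], the nonzero coefficients have $i=\ell+j-2r$ with $0\le r\le j$, and equal
$$\frac{i+\nu}{\ell+j-r+\nu}\cdot\frac{a_ra_{j-r}a_{\ell-r}\,b_{\ell+j-r}}{a_{\ell+j-r}\,b_\ell b_j}.$$
Since $i\le2(\ell-r)$ and $\nu\ge1/2$, this is at most
$$cj^{1-2\nu}\big((r+1)(j-r+1)\big)^{\nu-1}\le cj^{-1/2}\big((r+1)^{-1/2}+(j-r+1)^{-1/2}\big).$$
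Summation against $\omega_i$ completes the proof. □

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $L\ge1$, let $U_L$ denote both the kernel
$$U_L(x\cdot y)=\sum_\ell\chi(\ell/L)\cos(2\theta\Lambda_\ell-\sigma\pi)\,d_\ell P_\ell(x\cdot y)$$
and the corresponding operator.

**Lemma 2.2.** *Let $\theta\neq\pi/2$. Then $|U_L|\le cL^{(q+1)/2}$ and $\int U_L(x\cdot y)^4dy\le cL^{2q+1}$. The multipliers of the kernel $U_L(x\cdot y)^2$ are at most $cL^q\Lambda_\ell^{-\nu}$ in modulus.*

**Proof.** Choose $\vartheta\in(0,\pi)$ with $\cos\vartheta=\cos2\theta$. Together with (2.1), the following bound implies all three assertions:
$$|U_L(\cos t)|\le c(L^{-1}+|t-\vartheta|)^{-(q+1)/2}.\tag{2.7}$$
To prove it, let $G(\zeta)=\sum\chi(\ell/L)d_\ell\zeta^\ell$. The coefficients of $(1-\zeta)^qG(\zeta)$ are $O(1)$ for $\ell<q$, are $O(1/L)$ for $L<\ell\le2L+q$, and vanish otherwise. As $|G|\le cL^q$ on the closed unit disc, we obtain there
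$$|G(\zeta)|\le c(L^{-1}+|1-\zeta|)^{-q}.$$
For $z=\cos t+iy\sin t$ with $|y|\le1$,
$$|1-e^{\pm i\vartheta}z|\ge\max\big(|\cos t-\cos\vartheta|,\ \tfrac12(1-y^2)\sin^2t\big)\ge c(|t-\vartheta|+1-y^2).$$
By (2.2), $|U_L(\cos t)|$ is therefore at most
$$c\int_{-1}^1(L^{-1}+|t-\vartheta|+1-y^2)^{-q}(1-y^2)^{\nu-1}dy .$$
This gives (2.7), since $q-\nu=(q+1)/2$. □

## 3 Functions with small support

Throughout this section, $\theta\ne\pi/2$.

### 3.1 Smoothing operators

If $w$ vanishes outside $E$, then $\|w_\ell\|^2\le d_\ell\|w\|_1^2\le d_\ell|E|\,\|w\|^2$. Splitting the sum at $\ell=|E|^{-1/q}$ gives
$$\sum_\ell\Lambda_\ell^{-a}\|w_\ell\|^2\le c|E|^{a/q}\|w\|^2,\qquad0<a<q.\tag{3.1}$$
By (2.4), $2\mu_\ell^2=1+\cos(2\theta\Lambda_\ell-\sigma\pi)+O(\Lambda_\ell^{-1})$. If $|E|$ is below a fixed constant, (3.1) with $a=1$ absorbs the error term, and
$$\tfrac12\|w\|^2\le2\|\Theta w\|^2+|\langle U_Lw,w\rangle|+\|w-S_Lw\|^2.\tag{3.2}$$

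For $K\ge1$, let $V_K$ have kernel $c_K\psi(K^2(1-x\cdot y))$, normalized to have integral one. Here $\psi\ge0$ is a fixed smooth function with $\psi(0)>0$, supported so that the kernel vanishes at distances exceeding $1/(4K)$. The operator $V_K$ is a contraction on $L^2$, and its multipliers satisfy
$$\hat V_K(\ell)\ge\tfrac12\quad(\ell\le2K),\qquad|\hat V_K(\ell)|\le c_r(1+\ell/K)^{-r}\quad(r>0).\tag{3.3}$$
The first bound follows from $P_\ell(\cos t)\ge1-\ell t$. The second follows by applying powers of the Laplace–Beltrami operator to the kernel.

The next lemma limits the cancellation in a network, however its centers cluster.

**Lemma 3.1.** *If $\tau$ is supported on at most $N$ points, then for all $K\ge0$,*
$$\|S_K\tau\|\le c(K+N^2)^\sigma\|\Phi\tau\|.$$

**Proof.** Let $K_0=c_1N^2$ and $M=\sup_{K\ge K_0}K^{-\sigma}\|V_K\tau\|$. This is finite, since $\|V_K\tau\|=O(K^{q/2})$ and $\sigma>q/2$. By (3.3), $\|S_K\tau\|\le2K^\sigma M$ for $K\ge K_0$.

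Take $K\ge K_0$, $B\ge1$ and $w=V_K\tau$. From (2.4) and (3.3), $\|\Theta w\|\le cK^\sigma\|\Phi\tau\|$ and
$$\|w-S_{BK}w\|\le c\sum_{i\ge0}(2^iB)^{-\sigma-1}\|S_{2^{i+1}BK}\tau\|\le cB^{-1}K^\sigma M .$$
The support of $w$ has measure at most $cNK^{-q}$. Hence Lemma 2.2 gives
$$|\langle U_{BK}w,w\rangle|\le c(BK)^{(q+1)/2}\|w\|_1^2\le cB^{(q+1)/2}NK^{-\nu}\|w\|^2\le\tfrac14\|w\|^2,$$
provided $c_1$ is large in terms of $B$. Now (3.2) yields $M\le c\|\Phi\tau\|+cM/B$, with $c$ independent of $B$ and $c_1$. Choosing first $B$ and then $c_1$, we get $M\le c\|\Phi\tau\|$. □

### 3.2 A counting theorem

Let $\eta=\eta(q,k)>0$ be small. For a large integer $n$, put
$$A=n^\eta,\qquad\epsilon=n^{-1/4},\qquad L=A^9n,\qquad\delta=c_0A^{1-8q},\tag{3.4}$$
where $c_0$ is any fixed constant. The exponent in $A^{O(1)}$ will depend only on $q$ and $k$. Finitely many products of $A^{O(1)}$ with a fixed negative power of $n$ occur below, and $\eta$ is chosen so that all of them tend to zero.

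Suppose that $\theta/\pi$ is irrational and that $n$ is the denominator of one of its continued fraction convergents. As $\ell$ runs through $n$ consecutive integers, the numbers $\Lambda_\ell\theta/\pi$ lie, modulo one, within $1/n$ of $n$ equally spaced points. By (2.4), every such block $I$ satisfies
$$\#\{\ell\in I:|\mu_\ell|\le x\}\le cxn,\qquad x\ge n^{-1/2}.\tag{3.5}$$
(The degrees below $\sqrt n$ are counted trivially.) Likewise,
$$\#\{n\le\ell\le2n:|\mu_\ell|\le\epsilon\}\sim\epsilon n.\tag{3.6}$$

**Theorem 3.1.** *For $n$ in an infinite set, let $\mathcal W=\mathcal W_n$ be a nonempty finite family of smooth functions, each vanishing outside a set of measure at most $\delta/2$. Suppose that every difference $v$ of two distinct members satisfies, with constants independent of $n$ and $v$,*
$$\|V_nv\|\ge1,\qquad\|v\|\le n^c,\qquad\|\Theta v\|\le c\epsilon A^{8\sigma},\tag{3.7}$$
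$$\sum_\ell\mu_\ell^2(1+\ell/n)^{2q+2}\|(V_nv)_\ell\|^2\le c_1^2\epsilon^2,\qquad\sum_{\ell>L}\ell^{q+1}\|v_\ell\|^2\le\frac cn.\tag{3.8}$$

(a) *Then $\log\#\mathcal W=o(n^q)$.*

(b) *If $\theta/\pi$ is irrational and the $n$ are denominators of its convergents, then $\log\#\mathcal W=o(\epsilon n^q)$.*

**Proof of (a).** Let $J=\lceil n^q/\sqrt A\,\rceil$. We show that a subfamily of $L^2$ diameter $r\ge1$ splits into at most $L^{cJ}$ classes of diameter at most $r/2$. By (3.7), $O(\log n)$ such steps leave only singletons. Hence $\log\#\mathcal W\le cJ\log^2n=o(n^q)$.

Fix $w^0$ in the subfamily. For a member $w$, put $v=(w-w^0)/r$, so that $\|v\|\le1$ and $\|v\|_1\le\sqrt\delta$. Choose $y$ with the subprobability density $|v(y)|/\sqrt\delta$, and set
$$X(x)=\sqrt\delta\,\operatorname{sgn}v(y)\,U_L(x\cdot y).$$
With the remaining probability, set $X=0$. Then $\mathbb EX=U_Lv$ and $\mathbb E\|X\|_4^4\le c\delta^2L^{2q+1}$. Moreover,
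$$\mathbb EX(x)^2=\sqrt\delta\int U_L(x\cdot y)^2|v(y)|\,dy .$$
By Lemma 2.2 and (3.1), this function has norm at most $c\sqrt\delta\,L^q\delta^{\nu/q}$.

Let $Z$ be the mean of $J$ independent copies of $X$. Pointwise,
$$\mathbb E(Z-\mathbb EZ)^4\le3J^{-2}(\mathbb EX^2)^2+16J^{-3}\mathbb EX^4 .$$
Since $\delta L^q/J\le cA^{q+3/2}$ and $2\nu/q\ge1/2$,
$$\delta\,\mathbb E\|Z-U_Lv\|_4^4\le c\Big(\frac{\delta L^q}J\Big)^2\delta^{2\nu/q}+c\Big(\frac{\delta L^q}J\Big)^3L^{1-q}\le cA^{7/2-2q}+\frac{A^{O(1)}}n=o(1).$$
Choose a realization with $\delta^{1/4}\|Z-U_Lv\|_4=o(1)$. By Bernstein's inequality, this remains true after the sampled points are moved to a fixed net of mesh norm $L^{-q-2}$ with $L^{O(1)}$ points. There are then at most $L^{cJ}$ possibilities for $Z$.

If $w$ and $w'$ produce the same $Z$, then $u=(w-w')/r$ satisfies
$$|\langle U_Lu,u\rangle|\le\|U_Lu\|_4\|u\|_{4/3}\le\delta^{1/4}\|U_Lu\|_4=o(1).$$
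The other two terms on the right of (3.2) are $o(1)$ by (3.7) and (3.8). Thus $\|u\|\le1/2$ for large $n$. □

**Proof of (b).** Put $D=\epsilon n^q$. Suppose that $\log\#\mathcal W\ge cD$ for infinitely many $n$. We shall observe a random member of $\mathcal W$ in Gaussian noise too strong for it to be identified. Small support then forces the conditional fourth cumulant to have a positive average, whereas Lemma 2.1 forces this average to tend to zero.

*Step 1. Passing to a subfamily.* We thin $\mathcal W$ three times, each time dividing its cardinality by at most $e^{o(D)}$.

Let $R=n^{5/6}$, and partition the sphere into the Voronoi cells of a maximal $1/R$-separated set. Call a cell *crowded* for $w$ if $\{w\neq0\}$ occupies more than $1/42$ of it. There are $O(R^q)=o(D)$ cells. We may therefore assume that the union $\Omega$ of the crowded cells is the same for all members. Its $1/n$-neighborhood $\Omega'$ has measure at most $c\delta$.

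Next let $G$ be the sum of the $\mathbf H_\ell$ with $\ell\le L$ and $|\mu_\ell|\le\epsilon A^{-9q-1}$. By (3.5), $\dim G\le cD/A$. A set of diameter $n^c$ in a space of this dimension splits into $e^{o(D)}$ sets of diameter at most $1/20$. So we may assume that every difference $v$ has projection onto $G$ of norm at most $1/20$. By (3.7) and (3.8), it follows that
$$\|v\|\le A^{O(1)}.\tag{3.9}$$

Finally, let $F'$ be the sum of the $\mathbf H_\ell$ with $\ell\le L$ and $|\mu_\ell|(1+\ell/n)^{q+1}\le20c_1\epsilon$. By (3.5),
$$\dim F'\le c\sum_{j\ge1}(jn)^{q-1}\epsilon j^{-q-1}n\le cD .$$
The compression to $F'$ of multiplication by $1_{\Omega'}$ has trace $|\Omega'|\dim F'\le c\delta D$. Its eigenvectors with eigenvalue above $3/4$ therefore span a space $G'$ of dimension at most $cD/A$. As before, we may assume that $V_nv$ has projection onto $G'$ of norm at most $1/20$.

By (3.8), $V_nv$ is within $1/20+o(1)$ of $F'$. Thus $V_nv=u'+u''$, where $u'\in F'\ominus G'$, $\|u''\|\le1/8$ and $\|u'\|\ge7/8$. Outside $\Omega'$ we have $V_nv=V_n(1_{\Omega^c}v)$. Consequently, every difference of distinct members satisfies
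$$\|1_{\Omega^c}v\|\ge\|1_{(\Omega')^c}V_nv\|\ge\tfrac12\|u'\|-\|u''\|\ge\tfrac14.\tag{3.10}$$

*Step 2. A covariance kernel.* Define
$$\omega_\ell=\frac{\epsilon^2}{\epsilon^2+\mu_\ell^2}\Big(1+\frac\ell L\Big)^{-q-1},\qquad D'=\sum_\ell d_\ell\omega_\ell,\qquad\rho=\frac1{D'}\sum_\ell d_\ell\omega_\ell P_\ell .$$
Applying (3.5) with $x=2^i\epsilon$, we see that the first factor of $\omega_\ell$ has sum at most $c\epsilon n$ over each block of length $n$. With (3.6), this gives
$$\sum\omega_\ell\le c\epsilon L,\qquad cD\le D'\le A^{O(1)}D .$$
The kernel $D'\rho^2$ has multipliers
$$\beta_j=\sum_\ell\frac{d_\ell\omega_\ell}{D'}\sum_ic(\ell,j,i)\,\omega_i\in[0,1],\qquad\text{and}\qquad\sum_jd_j\beta_j=D'\rho(1)^2=D'.$$
Let $R_1=n^{4/5}$ and $\beta=A^5n^{-1/40}$. Split the sum over $\ell$ at $R_1$ and apply Lemma 2.1. For $j>R_1$ we obtain
$$\beta_j\le cR_1^q/D'+c\sqrt{\epsilon L/R_1}\le c\beta.\tag{3.11}$$
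By Parseval's identity,
$$D'\int\rho(x\cdot y)^4dy=\frac1{D'}\sum_jd_j\beta_j^2\le cR_1^q/D'+c\beta\le c\beta.\tag{3.12}$$

*Step 3. A noisy observation.* Let $\{Y_{\ell j}\}$ be an orthonormal basis of spherical harmonics, and fix $w^0\in\mathcal W$. Define the square summable sequences
$$\mathbf b(w)=\big(\omega_\ell^{-1/2}\langle w-w^0,Y_{\ell j}\rangle\big),\qquad\mathbf e_x=\big(\sqrt{\omega_\ell/D'}\,Y_{\ell j}(x)\big).$$
Then $\langle\mathbf e_x,\mathbf e_y\rangle=\rho(x\cdot y)$, and in particular $|\mathbf e_x|=1$. By (3.7)–(3.9), $M:=\max_w|\mathbf b(w)|\le A^{O(1)}$.

Let $w$ be uniformly distributed on $\mathcal W$, and let $\mathbf g$ be an independent standard Gaussian sequence. We observe $\mathbf z=\mathbf a(w)+\mathbf g$, where $\mathbf a=t\mathbf b$. The conditional probability of each member is proportional to its term in
$$Z(\mathbf z)=\sum_{w\in\mathcal W}\exp\big(\langle\mathbf a(w),\mathbf z\rangle-|\mathbf a(w)|^2/2\big).$$
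This involves only a finite dimensional projection of $\mathbf z$. We may therefore use the known identity (see [5, 6, 16])
$$\frac{d}{d(t^2)}\,\mathbb E\operatorname{tr}\operatorname{Cov}(\mathbf b\mid\mathbf z)=-\mathbb E\|\operatorname{Cov}(\mathbf b\mid\mathbf z)\|_{HS}^2,$$
where $HS$ denotes the Hilbert–Schmidt norm.

Put $t_*^2=D/(AM^2)$. The expected trace lies in $[0,M^2]$. Hence we can fix $t^2\in[t_*^2,2t_*^2]$ so that $\Gamma=\operatorname{Cov}(\mathbf a\mid\mathbf z)$ satisfies
$$\mathbb E\|\Gamma\|_{HS}^2\le t^4M^2/t_*^2\le4D/A\le D'.\tag{3.13}$$
Set $T=\sqrt{D'}/t\le A^{O(1)}$ and $\xi(x)=\langle\mathbf e_x,\mathbf g\rangle$. Then
$$w(x)-w^0(x)=T\langle\mathbf e_x,\mathbf a\rangle=T\langle\mathbf e_x,\mathbf z\rangle-T\xi(x).\tag{3.14}$$
Let $m(x)$ and $\kappa(x)$ be the variance and the fourth cumulant of $w(x)$, conditional on $\mathbf z$. By (3.14), $\mathbb Em(x)^2\le T^4\,\mathbb E\xi(x)^4=3T^4$.

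Let $w'$ be a conditionally independent copy of $w$ given $\mathbf z$. The mutual information of $w$ and $\mathbf z$ is at most $\max|\mathbf a|^2/2\le D/A$. Fano's inequality gives
$$\mathbb P(w'=w)\le\frac{D/A+\log2}{\log\#\mathcal W}\le\frac12 .$$
Therefore, by (3.10),
$$\mathbb E\int_{\Omega^c}m=\tfrac12\,\mathbb E\|1_{\Omega^c}(w-w')\|^2\ge\tfrac1{64}.\tag{3.15}$$

*Step 4. The average cumulant tends to zero.* Put $\bar v=\mathbb E[w-w^0\mid\mathbf z]$, and let $\partial$ denote differentiation in $\mathbf z$ along $\mathbf e_x$. By (3.14),
$$\bar v(x)=T\,\partial\log Z,\qquad\kappa(x)=T^4\partial^4\log Z=T^3\partial^3\bar v(x).$$
These derivatives are bounded. Three Gaussian integrations by parts, with $w$ held fixed, give
$$\mathbb E\kappa(x)=T^3\,\mathbb E\big[(\xi(x)^3-3\xi(x))\,\bar v(x)\big].$$
Let $\zeta=1_{\Omega^c}(\xi^3-3\xi)$. The field $\xi^3-3\xi$ has covariance $6\rho^3$, and $\Omega$ is not random. Thus (3.12) implies
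$$\mathbb E\sum_\ell\omega_\ell\|\zeta_\ell\|^2=6D'\int_{\Omega^c}\!\int_{\Omega^c}\rho(x\cdot y)^4\,dx\,dy\le c\beta .$$
By convexity, $\sum\omega_\ell^{-1}\|\bar v_\ell\|^2\le M^2$. The Cauchy–Schwarz inequality now yields
$$\Big|\mathbb E\int_{\Omega^c}\kappa\Big|=T^3|\mathbb E\langle\zeta,\bar v\rangle|\le cT^3M\sqrt\beta=o(1).\tag{3.16}$$

*Step 5. The variance is nearly constant on cells.* We have $m(x)=T^2\langle\Gamma\mathbf e_x,\mathbf e_x\rangle$. If $f\perp\Pi_{R_1}$, then (3.11) gives
$$\Big\|\int f(x)\,\mathbf e_x\otimes\mathbf e_x\,dx\Big\|_{HS}^2=\iint f(x)f(y)\rho(x\cdot y)^2dx\,dy\le\frac{c\beta}{D'}\|f\|^2 .$$
By duality and (3.13), $\mathbb E\|m-S_{R_1}m\|^2\le cT^4\beta$.

Let $Q$ be the operator of averaging over the cells. Each cell lies in a cap of radius $1/R$, and these caps have bounded overlap. Poincaré's inequality on them gives
$$\|P-QP\|\le cR^{-1}\|\nabla P\|\le c(R_1/R)\|P\|,\qquad P\in\Pi_{R_1}.$$
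Hence $\mathbb E\|m-Qm\|^2\le cT^4(\beta+R_1^2/R^2)$, and
$$\mathbb E\|m^2-(Qm)^2\|_1\le cT^4(\sqrt\beta+R_1/R)=o(1).\tag{3.17}$$

*Step 6. The average cumulant is bounded below.* Let $p(x)=\mathbb P(w(x)\ne0\mid\mathbf z)$. Given $\mathbf z$, the variable $w(x)-w'(x)$ has second moment $2m$ and fourth moment $2\kappa+12m^2$. It is nonzero with probability at most $2p$. By the Cauchy–Schwarz inequality,
$$4m^2\le2p(2\kappa+12m^2).$$
Thus $\kappa\ge m^2$ where $p\le1/7$; both sides vanish if $p=0$. Since $\kappa\ge-2m^2$ for every distribution, we have $\kappa\ge(1-21p)m^2$ everywhere.

By the definition of $\Omega$, $Qp\le1/42$ on $\Omega^c$. Using (3.17), and then (3.15) with the Cauchy–Schwarz inequality, we find
$$\mathbb E\int_{\Omega^c}\kappa\ \ge\ \mathbb E\int_{\Omega^c}(1-21\,Qp)(Qm)^2-o(1)\ \ge\ \frac1{2\cdot64^2}-o(1).$$
This contradicts (3.16). □

## 4 Approximation by ZF networks

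For a finite set $\mathcal C\subset\mathbb S^q$, let $\mathcal N(\mathcal C)$ be the span of the functions (1.1) with $y\in\mathcal C$. For $s>0$, let $B_p^s=\{f:\|\Lambda^sf\|_p\le1\}$, so that $B_\infty^s\subset B_2^s$. With distances measured in $L^2$, define
$$\mathcal E(\mathcal C)=\sup_{f\in B_2^s}\operatorname{dist}(f,\mathcal N(\mathcal C)),\qquad\mathcal E_N(B)=\sup_{f\in B}\ \inf_{\#\mathcal C\le N}\operatorname{dist}(f,\mathcal N(\mathcal C)).$$
In the second quantity the centers may depend on $f$. We first determine what the mesh norm alone guarantees.

**Theorem 4.1.** *For every $\theta\in(0,\pi)$, $s>0$ and sufficiently small $h>0$,*
$$\sup_{\delta_{\mathcal C}\le h}\mathcal E(\mathcal C)\sim\Psi(h):=\sup_{\ell\ge0}\Lambda_\ell^{-s}\min\Big(1,\frac{h^\sigma}{|\lambda_\ell|}\Big),\tag{4.1}$$
*where the minimum is $1$ if $\lambda_\ell=0$.*

The lower bound uses a selection theorem of Bownik and Londner [3], which rests on the solution of the Kadison–Singer problem. For each $a>0$ there are $r(a)$ and $c(a)>0$ with the following property. Let finitely many vectors $u_i$ satisfy $\|u_i\|^2\ge a$ and $\sum_i|\langle f,u_i\rangle|^2\le\|f\|^2$ for all $f$. Given disjoint sets of indices, each of size at least $r(a)$, one can select one index from each so that $\|\sum c_iu_i\|^2\ge c(a)\sum c_i^2$ for all coefficients supported on the selected indices.

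**Proof.** Let $\delta_{\mathcal C}\le h$, and let $g\perp\mathcal N(\mathcal C)$ have norm one. Then $u=\Phi g$ vanishes on $\mathcal C$, and $\|\Lambda^\sigma u\|\le c$. Its harmonic expansion converges uniformly, since $\sigma>q/2$.

Take a maximal $h$-separated subset $X\subset\mathcal C$, and let $m=\lfloor\alpha_q/h\rfloor$. On $X$ we have $S_mu=-\sum_{j\ge0}(S_{2^{j+1}m}-S_{2^jm})u$. By (2.5) and (2.6),
$$\|S_mu\|\le ch^{q/2}\sum_{j\ge0}(2^jm)^{q/2-\sigma}\le ch^\sigma .$$
Hence $\|u\|\le ch^\sigma$, and $\sum(1+h^{-2\sigma}\lambda_\ell^2)\|g_\ell\|^2\le c$. It follows that $\|\Lambda^{-s}g\|\le c\Psi(h)$, which is the upper bound by duality.

For the lower bound, let $L=c_1/h$, and let $X$ be a maximal $1/L$-separated set. We have $|\cos\alpha|+|\cos(\alpha+\theta)|\ge\sin\theta$ for every $\alpha$. So one of any two consecutive large degrees satisfies $|\mu_\ell|\ge(\sin\theta)/4$. Let $\mathcal P$ be the projection onto such degrees in $[L/2,L]$.

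By (2.5), the projections under $\mathcal P$ of the unit point masses on $X$, multiplied by $cL^{-q/2}$, satisfy the hypotheses of the selection theorem, with $a$ independent of $L$. Consider the disjoint open caps of radius $h/4$ about a maximal $h/2$-separated set. If $c_1$ is large, each contains at least $r(a)$ points of $X$. Selecting one from each gives a set $\mathcal C$ with $\delta_{\mathcal C}\le h$. For any measure $\tau$ on $\mathcal C$, with masses $c_y$,
$$\|\mathcal P\Phi\tau\|\ge cL^{q/2-\sigma}\Big(\sum c_y^2\Big)^{1/2}\ge ch^\sigma\|S_L\tau\| .$$
The last step is the dual form of (2.5).

Let $\ell<L/2$, and let $Y\in\mathbf H_\ell$ have norm one. If $\|Y-\Phi\tau\|\le1/2$, then $|\lambda_\ell|\,\|\tau_\ell\|\ge1/2$. Since $\mathcal PY=0$,
$$\|Y-\Phi\tau\|\ge\|\mathcal P\Phi\tau\|\ge ch^\sigma/|\lambda_\ell| .$$
Thus each term of $\Psi(h)$ with $\ell<L/2$ is at most $c\,\mathcal E(\mathcal C)$. The other terms are $O(h^s)$, and the term with $\ell=\lceil L/4\rceil$ is already at least $ch^s$. □

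The set used in this lower bound was chosen to be unfavorable. Our main theorem applies to all choices of centers.

**Theorem 4.2.** *There is $\gamma>0$, depending only on $q\ge2$ and $k$, with the following property. If $\theta$ is resonant and $s>0$, then*
$$\mathcal E_N(B_\infty^s)\ge N^{-s/(q+\gamma)}\tag{4.2}$$
*for infinitely many $N$. For resonant rational multiples of $\pi$, and for almost every $\theta$, this holds for all sufficiently large $N$.*

**Proof.** If some $\lambda_\ell$ vanishes, every network is orthogonal to $\mathbf H_\ell$, and the assertion is immediate. By (2.3), this covers $\theta=\pi/2$. We assume that no $\lambda_\ell$ vanishes, and use the notation (3.4).

Let $F$ be the sum of the $\mathbf H_\ell$ with $n\le\ell\le2n$ and $|\mu_\ell|\le\epsilon$, and let $d=\dim F$. If $\theta/\pi$ is rational, the cosine in (2.4) vanishes on an arithmetic progression. Then $d\sim n^q$ for all large $n$. If $\theta/\pi$ is irrational, we restrict $n$ to denominators of convergents, and $d\sim\epsilon n^q$ by (3.6).

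For $f$ uniformly distributed on the unit sphere of $F$, and a unit vector $e\in F$, we have $\mathbb P(\langle f,e\rangle>t)\le e^{-dt^2/2}$. The functional $f\mapsto\Lambda^sf(x)$ has norm at most $cn^s\sqrt d$ on $F$. By Bernstein's inequality, the uniform norm on $\Pi_{2n}$ is at most twice the maximum over a fixed set of $O(n^q)$ points. Thus at least half of the unit sphere of $F$ satisfies
$$\|\Lambda^sf\|_\infty\le cn^s\sqrt{\log n}.\tag{4.3}$$
The same probability bound, with $t=1/2$, shows that a maximal $1$-separated subset $\mathcal F$ of this part has at least $\frac12e^{d/8}$ elements.

Let $N=\lfloor An^q\rfloor$. Suppose that every $f\in\mathcal F$ is within $1/4$ of a network $\Phi\tau_f$ with $N$ neurons. Put $K=A^8n$ and
$$w_f=c_2\,\epsilon n^{-\sigma}V_K\tau_f .$$
We verify the hypotheses of Theorem 3.1 for this family. The support of $w_f$ has measure at most $cNK^{-q}\le\delta/2$, for a suitable $c_0$. Take $f\ne f'$, and put $\tau=\tau_f-\tau_{f'}$ and $v=w_f-w_{f'}$.

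The projection of $\Phi\tau$ onto $F$ has norm at least $1/2$, and $|\lambda_\ell|\le c\epsilon n^{-\sigma}$ on $F$. Hence $\|S_{2n}\tau\|\ge cn^\sigma/\epsilon$. By (3.3), $\|V_nv\|\ge1$ if $c_2$ is large enough.

Since $\|\Phi\tau\|\le3$, the bound for $\Theta v$ and the first bound in (3.8) follow directly from (2.4) and (3.3). Finally, Lemma 3.1 gives, for every $r>0$,
$$\|v_\ell\|\le c_r(1+\ell/K)^{-r}(\ell+N^2)^\sigma .$$
This implies $\|v\|\le n^c$. It also implies the second bound in (3.8), because $\ell/K\ge\ell^{\eta/(1+9\eta)}$ when $\ell>L$.

Theorem 3.1 would now give $\log\#\mathcal F=o(d)$, by part (a) in the rational case and by part (b) in the irrational case. So our supposition fails for all large $n$ under consideration. By (4.3),
$$\mathcal E_N(B^s_\infty)\ge\frac{c\,n^{-s}}{\sqrt{\log n}},\qquad N=\lfloor n^{q+\eta}\rfloor .$$
This proves (4.2), with $\gamma=\eta/2$.

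In the rational case every large $n$ is available. For almost every $\theta$, consecutive denominators satisfy $\log n_{i+1}/\log n_i\to1$. In both cases, the monotonicity of $\mathcal E_N$ extends (4.2) to all large $N$. □

**Corollary 4.1.** *Let $q\ge2$ and $0<s\le\sigma$. The following are equivalent.*

(a) *The angle $\theta$ is nonresonant.*

(b) *$\mathcal E(\mathcal C)\le c\,\delta_{\mathcal C}^s$ for every nonempty finite set $\mathcal C$.*

(c) *$\mathcal E_N(B_2^s)=O(N^{-s/q})$.*

**Proof.** Under (a), $|\lambda_\ell|\sim\Lambda_\ell^{-\sigma}$, so $\Psi(h)\le ch^s$. Theorem 4.1 gives (b), which is trivial when $\delta_{\mathcal C}$ is not small. Sets of $N$ points with mesh norm $O(N^{-1/q})$ then give (c). By Theorem 4.2, (c) implies (a). □

## 5 Examples

**Example 5.1.** Consider ReLU networks on $\mathbb S^2$, so that $k=1$, and let $0<s\le5/2$. The thresholds $\cos\theta=1/2$ and $1/\sqrt2$ give the optimal order $N^{-s/2}$. The threshold $\sqrt3/2$ does not. Yet by the proof of Proposition 2.1, none of its coefficients vanishes, so its networks are dense in $L^2$. The only rational cosines of rational multiples of $\pi$ are $0,\pm1/2,\pm1$. Hence $\pm1/2$ are the only optimal rational thresholds.

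For ReLU networks on $\mathbb S^3$ we have $\sigma=3$, and no threshold is optimal. On $\mathbb S^5$ we have $\sigma=4$ and $C_3^{(4)}(1/2)=0$. So the last condition in Proposition 2.1(b) cannot be omitted. □

**Example 5.2.** We evaluate (4.1) for a typical angle. On compact subintervals of $(0,\pi)$, formula (2.4) holds uniformly in $\theta$. Darboux's formula for the derivative of $R_m^\sigma$ shows, for large $\ell$, that $|d\mu_\ell/d\theta|\ge c\ell$ on the $O(\ell)$ intervals where the cosine has modulus at most $1/2$. Thus the set where $|\mu_\ell|\le x$ has measure $O(x)$.

By the Borel–Cantelli lemma, almost every $\theta$ satisfies $|\mu_\ell|\ge c_a\Lambda_\ell^{-1-a}$ for all $\ell$ and every $a>0$ (cf. [18]). In the other direction, for each convergent denominator $n$ there is an $\ell\in[n,2n]$ with $|\mu_\ell|\le c/n$. For almost every $\theta$ we can take $n=h^{-\sigma/(\sigma+1)+o(1)}$. Consequently, for almost every $\theta$ and $0<s\le\sigma+1$,
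$$\sup_{\delta_{\mathcal C}\le h}\mathcal E(\mathcal C)=h^{s\sigma/(\sigma+1)+o(1)}.$$
With Theorem 4.2, this gives, for large $N$,
$$N^{-s/(q+\gamma)}\le\mathcal E_N(B_2^s)\le N^{-s/(q+q/\sigma)+o(1)} .$$
We do not know the exact exponent for free centers. □

**Example 5.3.** The circle behaves differently. Let $q=1$, $k=0$, and let $\theta/\pi$ be irrational and badly approximable. The multipliers $\sin(\ell\theta)/(\pi\ell)$ again have small denominators. Place the centers at $(2j+1)\theta$, $0\le j<N$. The neurons are then the indicators of the arcs $(2j\theta,2(j+1)\theta)$. Together with the constant function, they span all step functions with jumps at the points $2j\theta$, $0\le j\le N$. These points have gaps $O(1/N)$. After adjoining constants, we therefore obtain the optimal order $N^{-s}$ for Sobolev classes with $0<s\le1$. □
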